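# Chebyshev acceleration of the PSD method in the imaginary case: a square-root gain on staggered grids and a matching lower bound for all orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a two-cyclic matrix in red–black form whose Jacobi eigenvalues are imaginary, with moduli ranging from $0$ to $\bar\mu$, the optimum preconditioned simultaneous displacement (PSD) method has a rate of convergence of order $1/\bar\mu$. Louka, Missirlis and Tzaferis left open whether semi-iteration improves the method in the imaginary case. We study this question for the implicit staggered-grid discretization of the wave equation, with a Dirichlet condition, on any finite subset of $\mathbb Z^d$, where $d\ge2$ is fixed. In the natural ordering, an explicit relaxation factor makes the preconditioned spectrum real, and Chebyshev acceleration attains a rate of order $1/\sqrt{\bar\mu}$. We then prove a matching bound for large Courant numbers. For every ordering and every real relaxation factor, no semi-iterative method based on a convex set containing the spectrum exceeds the order $1/\sqrt{\bar\mu}$, and the unaccelerated method does not exceed the order $1/\bar\mu$.

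*AMS classification:* 65F10, 65F08

*Keywords:* PSD method; Symmetric SOR method; Semi-iterative methods; Two-cyclic matrices; Orderings; Lower bounds

## 1. Introduction

Evans and Missirlis [5] proposed the preconditioned simultaneous displacement (PSD) method, an extrapolated form of symmetric successive overrelaxation (SSOR), for a large sparse system

$$Au=b,\qquad A\in\mathbb C^{N,N}. \tag{1}$$

When $A$ is positive definite the preconditioned spectrum is real, and Chebyshev semi-iteration gains an order of magnitude [14,15]. The resulting rate depends strongly on the ordering of the unknowns [10].

Louka, Missirlis and Tzaferis [11] analysed the method for two-cyclic matrices in $2\times2$ block (red–black) form. When the Jacobi eigenvalues are imaginary, with smallest modulus $0$ and largest modulus $\bar\mu$, they found the optimum spectral radius

$$\rho_{\rm rb}=\frac{\sqrt{1+\bar\mu^2}-1}{\sqrt{1+\bar\mu^2}+1}. \tag{2}$$

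This corresponds to a rate of convergence asymptotic to $2/\bar\mu$. They left the effect of semi-iteration in the imaginary case as an open problem [11, Section 6].

Related results all stop at the order $1/\bar\mu$. Semi-iteration does not improve optimum SOR when the Jacobi spectrum fills a segment or an ellipse centred at the origin [4,8]. The bounds for the Krylov methods of Widlund and Rapoport have the same order [7]. SSOR-type preconditioners for non-Hermitian systems are studied in [2,9], and lexicographic orderings were found experimentally to outperform the red–black ordering in lattice QCD [6]. We know of no earlier proof that semi-iteration changes the order of the PSD rate in the imaginary case, nor of a lower bound in this case that covers all orderings.

We obtain both for the staggered-grid wave equation with a Dirichlet condition in dimension $d\ge2$. Here $\bar\mu$ has the order of the Courant number. In the natural ordering we find a relaxation factor for which the imaginary Jacobi spectrum gives rise to a *real* preconditioned spectrum, and Chebyshev acceleration then has a rate of order $1/\sqrt{\bar\mu}$. For large Courant numbers we show that no ordering and no real relaxation factor give Chebyshev acceleration a better order. The bound extends to every semi-iterative method based on a convex inclusion set. Since the preconditioned matrix is non-normal, Rayleigh quotients are not available, and the proof uses two determinants and one trace instead.

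Section 2 derives a functional relationship for the natural ordering, and Section 3 turns it into error bounds. Section 4 proves the lower bounds for all orderings. Section 5 compares the results with the red–black ordering, and Section 6 discusses their scope.

## 2. The functional relationship

Let

$$A=\begin{bmatrix}I&-F^*\\ F&I\end{bmatrix},\qquad F\in\mathbb C^{N-m,m}. \tag{3}$$

The Jacobi matrix $B=I-A$ is skew-Hermitian, with spectral radius $S(B)=\bar\mu=\|F\|$. Norms are Euclidean unless marked otherwise. We shall use

$$A^{-1}=\begin{bmatrix}G_1&G_1F^*\\ -FG_1&G_2\end{bmatrix},\qquad G_1=(I+F^*F)^{-1},\quad G_2=(I+FF^*)^{-1}. \tag{4}$$

Call the first $m$ unknowns *vertices* and the others *edges*. An *ordering* is any total order of all $N$ unknowns. We keep the display (3) fixed and let $L$ consist of the entries $B_{ij}$ for which $j$ precedes $i$. Write $F=F_-+F_+$, where $F_-$ holds the entries $F_{ev}$ for which the edge $e$ precedes the vertex $v$. Then $B=L+U$, with nilpotent matrices

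$$L=\begin{bmatrix}0&F_-^*\\ -F_+&0\end{bmatrix},\qquad U=-L^*.$$

The red–black form of [11] has $F_-=0$ or $F_+=0$.

The PSD iteration matrix is

$$\mathscr D_{\tau,\omega}=I-\tau\mathscr B_\omega,\qquad \mathscr B_\omega=M_\omega^{-1}A,\qquad M_\omega=(I-\omega L)(I-\omega U).$$

Put $\hat\omega=\omega(2-\omega)$. Multiplying out gives

$$M_\omega=\omega A+(1-\omega)I-\omega^2LL^*,\qquad LL^*=\operatorname{diag}(F_-^*F_-,\,F_+F_+^*), \tag{5}$$

$$M_\omega-\hat\omega A=\big((1-\omega)I+\omega L\big)\big((1-\omega)I+\omega U\big). \tag{6}$$

Identity (6) is classical [15]. The fact that $M_\omega-\omega A$ is Hermitian underlies the product-type splittings of [9].

**The model problem.** Let $\Omega\subset\mathbb Z^d$ be any set of $m\ge1$ vertices, and let $\mathbf i_1,\dots,\mathbf i_d$ be the unit vectors. The edges are all pairs $e=\{v,v+\mathbf i_j\}$ with at least one end in $\Omega$. For $c>0$ define

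$$(Fx)_e=c\,(x_{v+\mathbf i_j}-x_v),\qquad x=0\ \text{outside }\Omega. \tag{7}$$

With $c=\Delta t/(2h)$, (3) is the Crank–Nicolson matrix for

$$p_t+\operatorname{div}\mathbf q=0,\qquad \mathbf q_t+\nabla p=0$$

on a staggered grid, with $p=0$ on the boundary. The matrix $F^TF/c^2$ is the Dirichlet grid Laplacian, so

$$\sqrt{2d}\,c\le\bar\mu\le2\sqrt d\,c.$$

Each direction has at least $m+1$ edges. Hence $B$ is singular, and $N>3m$ if $d\ge2$.

In the *natural ordering* we place each edge at its midpoint and sort all unknowns by the sum of their coordinates. The reordered matrix is block tridiagonal with identity diagonal blocks, so it is two-cyclic and consistently ordered. Moreover $(F_-x)_e=cx_{v+\mathbf i_j}$ and $(F_+x)_e=-cx_v$. Therefore

$$F_-^*F_-=F_+^*F_+=\beta I, \tag{8}$$

with $\beta=dc^2$. For any $\beta>0$ we define

$$\omega_0=\frac{2}{1+\sqrt{1+4\beta}},\qquad\text{so that}\quad \omega_0^2\beta=1-\omega_0,\qquad \frac1{1+\sqrt\beta}\le\omega_0\le\frac1{\sqrt\beta}. \tag{9}$$

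**Theorem 2.1.** *Suppose that the matrix (3) and its ordering satisfy (8) with $\beta>0$. Put $C=-F_-^*F_+$ and*

$$\tilde A=I+F^*F=(1+2\beta)I-C-C^*,\qquad \tilde M=\omega_0^{-2}(I-\omega_0^2C)(I-\omega_0^2C)^*.$$

*Then, for $\lambda\ne1$,*

$$\det(\mathscr B_{\omega_0}-\lambda I)=(1-\lambda\omega_0)^{2m}(1-\lambda)^{N-3m}\det(\tilde A-\lambda\tilde M). \tag{10}$$

**Proof.** Write $\omega=\omega_0$. By (8), $\Pi=I-F_+F_+^*/\beta$ is an orthogonal projector of rank $N-2m$. By (5) and (9),

$$M_\omega=\omega A+(1-\omega)\operatorname{diag}(0,\Pi). \tag{11}$$

Let $a=1-\lambda\omega$. By continuity we may assume $a\neq0$. Since $\det M_\omega=1$, the left side of (10) is the determinant of

$$A-\lambda M_\omega=\begin{bmatrix}aI&-aF^*\\ aF&a(I-\Pi)+(1-\lambda)\Pi\end{bmatrix}.$$

The last block has determinant $a^m(1-\lambda)^{N-2m}$. Its Schur complement is

$$aI+aF^*(I-\Pi)F+\frac{a^2}{1-\lambda}F^*\Pi F=\frac{a}{1-\lambda}\Big(\tilde A-\lambda\big[\tilde A-(1-\omega)F^*\Pi F\big]\Big).$$

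Since $\Pi F_+=0$, we have $F^*\Pi F=\beta I-CC^*/\beta$. Also $1+(1+\omega)\beta=\omega^{-2}$ by (9). Hence

$$\tilde A-(1-\omega)F^*\Pi F=\omega^{-2}I-C-C^*+\omega^2CC^*=\tilde M, \tag{12}$$

and (10) follows. $\square$

**Corollary 2.1.** *Under the hypothesis of Theorem 2.1, all eigenvalues of $\mathscr B_{\omega_0}$ are real and lie in*

$$[1,\,1/\hat\omega_0]\cup\{1/\omega_0\}.$$

**Proof.** By (12), $\tilde M\le\tilde A$. Since $\omega_0^2(1+2\beta)=2-\hat\omega_0$, we also have

$$\tilde M-\hat\omega_0\tilde A=\omega_0^{-2}\big((1-\hat\omega_0)I-\omega_0^2C\big)\big((1-\hat\omega_0)I-\omega_0^2C\big)^*\ge0.$$

Thus the Hermitian definite pencil $\tilde A-\lambda\tilde M$ has its eigenvalues in $[1,1/\hat\omega_0]$. $\square$

**Remark.** The matrix $C$ is strictly lower triangular in the induced ordering of the vertices. So $\tilde M$ is a multiple of the SSOR preconditioner of the positive definite matrix $\tilde A$, with relaxation factor $2-\hat\omega_0$. At $\omega_0$, relation (10) therefore identifies the imaginary case for $A$ with the real case for the reduced system. Once this is known, the two inequalities for the pencil are the classical SSOR estimates [1,15].

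## 3. Convergence

Let $\mathcal P_k$ be the set of complex polynomials of degree at most $k$ with $P(0)=1$. After $k$ steps, a semi-iterative method multiplies the initial error by $P_k(\mathscr B_\omega)$ for some $P_k\in\mathcal P_k$. Its *convergence factor* is $\limsup_k\|P_k(\mathscr B_\omega)\|^{1/k}$, and its *rate* is minus the logarithm of this factor. A *Chebyshev method* has

$$P_k(\lambda)=T_k(z_1\lambda+z_0)/T_k(z_0),\qquad z_1\ne0,\quad z_0\in\mathbb C\setminus[-1,1],$$

where $T_k$ is the Chebyshev polynomial. We recall Chebyshev's estimate: for $0<a_1<a_2$,

$$\rho^k\le\min_{P\in\mathcal P_k}\max_{[a_1,a_2]}|P|\le2\rho^k,\qquad \rho=\frac{\sqrt{a_2}-\sqrt{a_1}}{\sqrt{a_2}+\sqrt{a_1}}. \tag{13}$$

### 3.1. Constant coefficients

Assume (8). By Corollary 2.1, the PSD method with $\omega=\omega_0$ and $\tau=2\omega_0/(1+\omega_0)$, and the Chebyshev method for $[1,1/\omega_0]$, have convergence factors at most

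$$\frac{1-\omega_0}{1+\omega_0}\qquad\text{and}\qquad\frac{1-\sqrt{\omega_0}}{1+\sqrt{\omega_0}}, \tag{14}$$

respectively. As $\mathscr B_{\omega_0}$ is not normal, we also give a norm bound that is independent of $N$.

**Lemma 3.1.** *Let $A$ have the form (3), and let $M=\theta A+YY^*$, where $\theta>0$ and $Y$ has full column rank and vanishes in its first $m$ rows. Put $\mathscr B=M^{-1}A$. The eigenvalues of $\mathscr B$ other than $1/\theta$ form a subset $\Sigma$ of $[1/(\theta+\|Y\|^2),\,1/\theta)$, and every polynomial $Q$ satisfies*

$$\|(I-\theta\mathscr B)Q(\mathscr B)\|\le\frac{\|Y\|}{2\sqrt\theta}\max_\Sigma|Q|.$$

**Proof.** The Hermitian part of $M$ is $\theta I+YY^*$, so $M$ is nonsingular. By (4), $K=Y^*A^{-1}Y$ involves only the block $G_2$. Hence $K$ is Hermitian and $0<K\le\|Y\|^2I$.

We have $\mathscr B^{-1}=\theta I+A^{-1}YY^*$, and the nonzero eigenvalues of $A^{-1}YY^*$ are those of $K$. Thus $\Sigma$ is the spectrum of the Hermitian matrix $\Lambda=(\theta I+K)^{-1}$. Furthermore $Y^*\mathscr B=\Lambda Y^*$ and $I-\theta\mathscr B=M^{-1}YY^*$, so

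$$(I-\theta\mathscr B)Q(\mathscr B)=M^{-1}Y\,Q(\Lambda)\,Y^*.$$

If $Mx=Yy$, then

$$\theta\|x\|^2+\|Y^*x\|^2=\operatorname{Re}x^*Yy\le\|Y^*x\|^2+\tfrac14\|y\|^2.$$

Hence $\|M^{-1}Y\|\le1/(2\sqrt\theta)$. $\square$

**Theorem 3.1.** *Assume (8), and let*

$$\rho_0=\frac{1-\sqrt{\hat\omega_0}}{1+\sqrt{\hat\omega_0}}.$$

*One PSD step with $\tau=\omega=\omega_0$, followed by $k-1$ Chebyshev steps for $[1,1/\hat\omega_0]$, gives*

$$\|P_k(\mathscr B_{\omega_0})\|\le\omega_0^{-1/2}\rho_0^{\,k-1}.$$

*In particular, for the naturally ordered model problem with $c\geq 2$, the error is reduced by a factor $\varepsilon<1$ in $O(\sqrt c\,\log(c/\varepsilon))$ steps, with a constant depending only on $d$.*

**Proof.** By (11), Lemma 3.1 applies with $\theta=\omega_0$ and $\|Y\|\le1$. Corollary 2.1 gives $\Sigma\subset[1,1/\hat\omega_0]$. Now use (13) and (9). $\square$

On large cubes no polynomial acceleration of $\mathscr B_{\omega_0}$ improves the factor $\rho_0$.

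**Theorem 3.2.** *Fix $d\ge2$, $c\ge\sqrt d$ and $k$. For the naturally ordered model problem on $\Omega=\{1,\dots,n\}^d$,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_k}S\big(P(\mathscr B_{\omega_0})\big)\ge\rho_0^{\,k}.$$

**Proof.** Here $(Cx)_v=c^2\sum_jx_{v-\mathbf i_j}$. Take $x_v=e^{\mathrm i\phi(v_1-v_2)}$ on $\Omega$, and put $s=2c^2(1-\cos\phi)\in[0,4c^2]$. Outside a boundary layer of width two,

$$Cx=C^*x=(\beta-s)x,\qquad \tilde Ax=(1+2s)x,\qquad \tilde Mx=(1+\omega_0s)^2x.$$

With $\lambda(s)=(1+2s)/(1+\omega_0s)^2$, it follows that

$$\|(\tilde A-\lambda(s)\tilde M)x\|=O(n^{-1/2})\|x\|$$

uniformly in $s$. The pencil is Hermitian and $\tilde M\ge\hat\omega_0I$, so it has an eigenvalue within $O(n^{-1/2})$ of $\lambda(s)$. By (10) and $N>3m$, this is an eigenvalue of $\mathscr B_{\omega_0}$.

Now $\lambda(0)=1$ and $\lambda(\omega_0\beta)=1/\hat\omega_0$, while $\omega_0\beta\le\sqrt\beta\le4c^2$. Hence the eigenvalues in $[1,1/\hat\omega_0]$ become dense in that interval. By Markov's inequality, the maximum of $|P|$ over them is at least $1-o(1)$ times its maximum over the interval, uniformly in $P\in\mathcal P_k$. Apply (13). $\square$

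### 3.2. Variable coefficients

The gain persists in rough media if each unknown has its own relaxation factor, a device used for positive definite problems in [1,3]. Let the diagonal matrices $D_1\ge I$ and $I\le D_2\le\delta I$ hold the compressibilities at the vertices and the densities on the edges. After diagonal scaling, $A$ has the form (3) with $D_2^{-1/2}FD_1^{-1/2}$ in place of the matrix $F$ of (7). No smoothness is assumed.

**Theorem 3.3.** *Use the natural ordering and put $\beta=dc^2$. Let $w>0$ solve $\delta w(1+\beta w)=1$, so that $1/w\le\delta+\sqrt{\delta\beta}$. Define*

$$W=\operatorname{diag}\big(D_1(D_1+\beta wI)^{-1},\ wD_2\big),\qquad \mathscr B_W=(I-WU)^{-1}(I-WL)^{-1}WA.$$

*Then the spectrum of $\mathscr B_W$ lies in $[w,1]$. For each $k\ge1$, some $P_k\in\mathcal P_k$ depending only on $w$ satisfies*

$$\|P_k(\mathscr B_W)\|\le w^{-1/2}\left(\frac{1-\sqrt w}{1+\sqrt w}\right)^{k-1}.$$

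**Proof.** We have $\mathscr B_W=(A+H)^{-1}A$, where

$$H=W^{-1}-I-LWL^*=\operatorname{diag}(H_1,H_2).$$

By (8), $H_1=\beta wD_1^{-1}-wD_1^{-1/2}F_-^TF_-D_1^{-1/2}=0$. The other block is

$$H_2=D_2^{-1/2}\big[w^{-1}I-F_+(D_1+\beta wI)^{-1}F_+^T\big]D_2^{-1/2}-I.$$

Since $w^{-1}-\beta/(1+\beta w)=\delta$, the bracket lies between $\delta I$ and $w^{-1}I$. Thus $0\le H_2\le(w^{-1}-1)I$. Apply Lemma 3.1 with $\theta=1$ and $YY^*=H$, and then (13). $\square$

## 4. Optimum orderings and parameters

Throughout this section $A$ is the model matrix (3), (7), with $d\ge2$. The set $\Omega$ and the ordering are arbitrary, and the ordering need not be consistent. The relaxation factor $\omega$ is any real number.

### 4.1. The location of the eigenvalues

**Lemma 4.1.** *There is an integer $r$ with $0\le r\le m$ such that, with $\nu=2m+r<N$, the eigenvalues of $\mathscr B_\omega$ are $1$, repeated $N-\nu$ times, and numbers $\lambda_1,\dots,\lambda_\nu$ satisfying*

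$$\prod_j\lambda_j\ge c^{2m}, \tag{15}$$

$$\prod_j(1-\hat\omega\lambda_j)=(1-\hat\omega)^\nu, \tag{16}$$

$$\sum_j\frac1{\lambda_j}\le\Big(2|\omega|+\frac4c\Big)m-\Big(\frac{\omega^2c^2}{4}-1\Big)r. \tag{17}$$

**Proof.** The space $\mathcal V=\operatorname{ran}F_-+\operatorname{ran}F_+$ contains $\operatorname{ran}F$, which has dimension $m$. Thus $\dim\mathcal V=m+r$ with $0\le r\le m$. The space $\mathcal W=\mathbb C^m\oplus\mathcal V$ has dimension $\nu\le3m<N$ and is invariant under $L$ and $U$. Both matrices vanish on $\mathcal W^\perp$, so $\mathscr B_\omega=A=I$ there. Let the $\lambda_j$ be the eigenvalues of $\mathscr B_\omega$ on $\mathcal W$.

The restrictions of $L$ and $U$ to $\mathcal W$ are nilpotent. Consequently

$$\prod_j\lambda_j=\det A=\det(I+F^TF)\ge c^{2m},$$

because $F^TF/c^2$ is a positive definite integer matrix. Taking determinants on $\mathcal W$ in (6) gives (16). This is Kahan's determinant argument (see [15]).

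To prove (17), put $t=\operatorname{tr}G_1\le m$. By (4), the trace of $A^{-1}$ on $\mathcal W$ is $2t+r$. Hence (5) gives

$$\sum_j\frac1{\lambda_j}=2\omega(m-t)+2t+r-\omega^2\operatorname{tr}(L^TA^{-1}L). \tag{18}$$

It suffices to show that

$$t\le2m/c\qquad\text{and}\qquad\operatorname{tr}(L^TA^{-1}L)\ge rc^2/4. \tag{19}$$

Keeping only the edges in the first direction shows that $F^TF$ dominates a direct sum of matrices $c^2\operatorname{tridiag}(-1,2,-1)$ whose orders add up to $m$. A summand of order $\ell$ has the eigenvalues

$$4c^2\sin^2\frac{j\pi}{2\ell+2}\ge\frac{c^2j^2}{\ell^2},\qquad 1\le j\le\ell.$$

Since $\sum_{j\ge1}(1+c^2j^2/\ell^2)^{-1}\le\pi\ell/(2c)$, the first inequality in (19) follows.

For the second, let $\Pi_0$ be the orthogonal projector onto $\ker F^T$, and let $f_v$ be the column of $F_+$ belonging to the vertex $v$. The symmetric part of $A^{-1}$ is $\operatorname{diag}(G_1,G_2)\ge\operatorname{diag}(0,\Pi_0)$. Therefore

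$$\operatorname{tr}(L^TA^{-1}L)\ge\sum_v\|\Pi_0f_v\|^2.$$

Call $v$ *mixed* if one of its $2d$ edges precedes it and another follows it. If $v$ is not mixed, then $f_v$ is zero or a column of $F$. Since $\mathcal V=\operatorname{ran}F+\operatorname{ran}F_+$, there are at least $r$ mixed vertices.

A mixed vertex $v$ has two perpendicular edges of which exactly one follows $v$. Indeed, if a preceding and a following edge are collinear, any edge at $v$ in another direction can be paired with one of them. The two perpendicular edges span a unit square of the lattice. Let $z$ be the circulation around this square, with entries $\pm1$, omitting any side that has no end in $\Omega$.

Every vertex of $\Omega$ has all its edges, so $F^Tz=0$. Also $\|z\|^2\le4$ and $|z^Tf_v|=c$. Hence $\|\Pi_0f_v\|^2\ge c^2/4$ for every mixed vertex, which proves (19). $\square$

**Theorem 4.1.** *Let $c\ge64$. If all eigenvalues of $\mathscr B_\omega$ have positive real part, then one of them satisfies*

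$$|\lambda|\ge\tfrac12c^{2/3}\qquad\text{and}\qquad\operatorname{Re}\frac1\lambda\le\frac9c. \tag{20}$$

**Proof.** Put $\sigma=|\omega|c$.

*Case 1:* $\sigma\ge4$. The left side of (17) is positive, so $(\sigma^2-4)r/4\le(2\sigma+4)m/c$. Hence

$$r\le\frac{8m}{(\sigma-2)c}\le\frac{4m}c.$$

By (15), some eigenvalue satisfies

$$|\lambda|\ge c^{2m/(2m+r)}\ge c^{1-2/c}\ge c/2,$$

and this implies (20).

*Case 2:* $\sigma<4$. Define the means

$$a=\frac1\nu\sum_j\operatorname{Re}\lambda_j,\qquad q=\frac1\nu\sum_j|\lambda_j|^2.$$

We claim that

$$a\le1+\tfrac12|\hat\omega|\,q. \tag{21}$$

If $\hat\omega=0$, then $\omega=0$, so $\mathscr B_\omega=A$ and $a=1$. If $\hat\omega>0$, the arithmetic–geometric mean inequality and (16) give

$$1-2\hat\omega a+\hat\omega^2q=\frac1\nu\sum_j|1-\hat\omega\lambda_j|^2\ge(1-\hat\omega)^2\ge1-2\hat\omega.$$

If $\hat\omega=-\epsilon<0$, then (16) and the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ give

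$$\epsilon\ge\log(1+\epsilon)\ge\frac1\nu\sum_j\log(1+\epsilon\operatorname{Re}\lambda_j)\ge\epsilon a-\tfrac12\epsilon^2q.$$

So (21) holds in each case.

By (15) and $\nu\le3m$, we have $q\ge c^{4/3}$. Let $J$ be the set of indices with $|\lambda_j|^2\ge q/2$. Then $\sum_J|\lambda_j|^2\ge\nu q/2$. As all real parts are positive, (21) yields

$$\sum_J\operatorname{Re}\lambda_j\le\nu a\le\Big(c^{-4/3}+\frac{|\hat\omega|}2\Big)\nu q\le\big(2c^{-4/3}+|\hat\omega|\big)\sum_J|\lambda_j|^2.$$

Hence some $j\in J$ satisfies

$$\operatorname{Re}\frac1{\lambda_j}\le2c^{-4/3}+|\hat\omega|\le\frac1{2c}+\frac4c\Big(2+\frac1{16}\Big)<\frac9c.$$

It also satisfies $|\lambda_j|\ge\sqrt{q/2}\ge c^{2/3}/2$. $\square$

### 4.2. The lower bounds

The modulus in (20) is only guaranteed to be of order $c^{2/3}$. However, if it is much smaller than $c$, the second inequality forces the argument of $\lambda$ towards $\pm\pi/2$. The next lemma measures the combined effect of modulus and argument.

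**Lemma 4.2.** *Let $\lambda=1-\varrho e^{\mathrm i\alpha}$, with $\varrho>1$ and $0<\alpha\le\pi$. Let $\Gamma$ be the union of the segments $[1,\lambda]$ and $[1,\bar\lambda]$. Then every $P\in\mathcal P_k$ satisfies*

$$\max_\Gamma|P|\ge\exp\big(-\tfrac94k\,\varrho^{-\pi/(2\alpha)}\big).$$

**Proof.** Let $\eta=\max_\Gamma|P|$. We use Bernstein's inequality: a polynomial of degree at most $k$ that is bounded by $\eta$ on a segment is bounded by $\eta(y+\sqrt{y^2-1})^k$ wherever the distances to the two ends add up to at most $y$ times the length. With the segment $[1,\lambda]$ and $y=3$, this gives

$$|P(z)|\le\eta\,(3+2\sqrt2)^k\qquad\text{for }|z-1|\le\varrho.$$

The sector $|1-z|<\varrho$, $|\arg(1-z)|<\alpha$ contains $0$, and its straight sides form $\Gamma$. The map $\zeta=((1-z)/\varrho)^{\pi/(2\alpha)}$ takes it onto the right half of the unit disc. The bounded harmonic function

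$$g(z)=\frac2\pi\arg\frac{1+\mathrm i\zeta}{1-\mathrm i\zeta}$$

equals $0$ on the straight sides and $1$ on the arc. The maximum principle for $\log|P|$ gives

$$0=\log|P(0)|\le\log\eta+k\,g(0)\log(3+2\sqrt2).$$

Finally, $g(0)=\frac4\pi\arctan\varrho^{-\pi/(2\alpha)}$ and $\frac4\pi\log(3+2\sqrt2)<\frac94$. $\square$

**Theorem 4.2.** *Consider the model problem with $d\ge2$ and $c\ge64$. For every $\Omega$, every ordering and every real $\omega$, the following hold.*

(i) *For every real $\tau$,*

$$S(\mathscr D_{\tau,\omega})\ge1-18/c.$$

(ii) *If a compact convex set $E\subset\mathbb C$ contains the spectrum of $\mathscr B_\omega$, then for every $k$ and every $P\in\mathcal P_k$,*

$$\max_E|P|\ge\exp(-12k/\sqrt c).$$

**Proof.** By Lemma 4.1, $1$ is an eigenvalue of $\mathscr B_\omega$.

(i) We may assume $S(\mathscr D_{\tau,\omega})<1$. The eigenvalue $1$ forces $\tau>0$. The condition $|1-\tau\lambda|<1$ then reads $\tau<2\operatorname{Re}(1/\lambda)$. Thus all eigenvalues have positive real part, and Theorem 4.1 gives $\tau<18/c$. The claim follows from $S(\mathscr D_{\tau,\omega})\ge1-\tau$.

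(ii) The matrix $\mathscr B_\omega$ is real, so its spectrum is closed under conjugation. If some eigenvalue has $\operatorname{Re}\lambda\le0$, then $0\in E$ and there is nothing to prove. Otherwise take $\lambda$ as in (20). Conjugating if necessary, write $\lambda=1-\varrho e^{\mathrm i\alpha}$ with $0\le\alpha\le\pi$. We have $\varrho\ge|\lambda|-1>1$, and $\alpha>0$ because $\operatorname{Re}\lambda>0$. By convexity, $E$ contains the set $\Gamma$ of Lemma 4.2.

*Case 1:* $\operatorname{Re}\lambda\ge|\lambda|/2$. Then (20) gives $|\lambda|\ge c/18$, so $\varrho\ge c/18-1\ge c/26$. Hence

$$\varrho^{-\pi/(2\alpha)}\le\varrho^{-1/2}\le\sqrt{26/c}.$$

*Case 2:* $\operatorname{Re}\lambda<|\lambda|/2$. Then $|\arg(\lambda-1)|\ge|\arg\lambda|>\pi/3$, so $\alpha<2\pi/3$. Also $\varrho\ge c^{2/3}/2-1\ge c^{2/3}/4$. Hence

$$\varrho^{-\pi/(2\alpha)}\le\varrho^{-3/4}\le\sqrt{8/c}.$$

Since $\frac94\sqrt{26}<12$, Lemma 4.2 completes the proof. $\square$

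**Corollary 4.1.** *Under the hypothesis of Theorem 4.2, let $R_{\rm PSD}$ be the supremum of the rate of the PSD method over all orderings and all real $\tau,\omega$. Let $R_{\rm Ch}$ be the supremum of the rate over all orderings, all real $\omega$ and all Chebyshev methods. Then*

$$\frac{2}{1+c\sqrt d}\le R_{\rm PSD}\le\frac{18}{c-18},\qquad \frac{2}{\sqrt{1+c\sqrt d}}\le R_{\rm Ch}\le\frac{12}{\sqrt c}.$$

**Proof.** The left inequalities follow from (14) and (9). The upper bound for $R_{\rm PSD}$ follows from Theorem 4.2(i).

For a Chebyshev method, the set

$$E_\rho=\{\lambda:\limsup_k|P_k(\lambda)|^{1/k}\le\rho\}$$

is, when nonempty, a segment or a filled ellipse, and $\limsup_k\max_{E_\rho}|P_k|^{1/k}\le\rho$ [12]. If the method has convergence factor $\rho$, then $E_\rho$ contains the spectrum. Theorem 4.2(ii) gives $\rho\ge e^{-12/\sqrt c}$. $\square$

**Remark.** A weaker bound holds for complex $\omega$ and any compact connected set $E$ containing the spectrum. The proof of (15), and of the presence of the eigenvalue $1$, does not use that $\omega$ is real. So the moduli of the points of $E$ cover $[1,c^{2/3}]$. Replacing each zero of $P\in\mathcal P_k$ by its modulus gives $\tilde P\in\mathcal P_k$ with $|\tilde P(|z|)|\le|P(z)|$. By (13),

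$$\max_E|P|\ge\left(\frac{c^{1/3}-1}{c^{1/3}+1}\right)^k.$$

## 5. Comparisons

In the red–black ordering, a pair $\pm\mathrm i\mu$ of Jacobi eigenvalues gives rise to the roots $\lambda_\pm(\mu)$ of

$$\lambda^2-(2+\hat\omega\mu^2)\lambda+1+\mu^2=0; \tag{22}$$

see [11, Eq. (24)]. The extrapolated SOR (ESOR) method satisfies (22) in every consistent ordering, with $\omega$ in place of $\hat\omega$ [13]. For these methods, semi-iteration based on the range $0\le\mu\le\bar\mu$ cannot improve (2). This is essentially contained in [4,8], and we include a short proof for comparison.

**Theorem 5.1.** *For every $\bar\mu>0$, $\hat\omega\in\mathbb C$ and $P\in\mathcal P_k$,*

$$\max_{0\le\mu\le\bar\mu}\ \max_\pm|P(\lambda_\pm(\mu))|\ge\rho_{\rm rb}^{\,k}.$$

**Proof.** Let $Z(s)$ be the companion matrix of (22) with $s=\mu^2$, and put $X(s)=P(Z(s))$. The entries of $X(s)^j$ are polynomials in $s$ of degree at most $jk$. Since $Z(-1)$ is singular, $X(-1)$ has the eigenvalue $1$. Applying (13), in the variable $1+s$, to $y^*X(s)^jx$ for unit vectors $x,y$ gives

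$$1\le\|X(-1)^j\|\le\rho_{\rm rb}^{-jk}\max_{0\le s\le\bar\mu^2}\|X(s)^j\|.$$

For a $2\times2$ matrix, the Schur form gives $\|X^j\|\le S(X)^j+j\|X\|S(X)^{j-1}$. Take $j$th roots and let $j\to\infty$. $\square$

On cubes of growing side, the values $\mu$ become dense in $[0,2c\sqrt d]$. Table 1 lists the rates in this limit, to leading order for large $\bar\mu=2c\sqrt d$.

**Table 1.** Rates of convergence for the model problem, $d\ge2$.

| Ordering | Method | Rate | Source |
|---|---|---|---|
| Red–black | Optimum PSD | $2/\bar\mu$ | [11] |
| Red–black | Optimum semi-iterative PSD | $2/\bar\mu$ | Theorem 5.1 |
| Any consistent | Optimum semi-iterative ESOR | $2/\bar\mu$ | [8], Theorem 5.1 |
| Natural | PSD at $\omega_0$ | $4/\bar\mu$ | (14) |
| Natural | Semi-iterative PSD at $\omega_0$ | $4/\sqrt{\bar\mu}$ | Theorems 3.1, 3.2 |
| Any | PSD, real parameters | $\le36\sqrt d/\bar\mu$ | Corollary 4.1 |
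| Any | Chebyshev PSD, real $\omega$ | $\le17d^{1/4}/\sqrt{\bar\mu}$ | Corollary 4.1 |

Each method in the table uses $O(N)$ operations per step. Reordering alone gains at most a constant factor over (2), and semi-iteration alone gains nothing. Together they multiply the rate by about $2\sqrt{\bar\mu}$.

## 6. Remarks and conclusions

For the staggered-grid wave equation with a Dirichlet condition in a fixed dimension $d\ge2$, and for large Courant numbers, we have shown two things.

(i) In the natural ordering, Chebyshev acceleration raises the rate of the PSD method from order $1/\bar\mu$ to order $1/\sqrt{\bar\mu}$.

(ii) Both orders are the best possible for the respective methods, over all orderings and all real relaxation factors.

In [11] the reduction of the PSD method to the ESOR method is conjecturally attributed to the cyclic nature of $A$. Our naturally ordered matrices are two-cyclic and consistently ordered, yet the accelerated forms of the two methods differ on them by an order of magnitude. In the imaginary case, two-cyclicity alone therefore does not force that reduction.

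These results concern the PSD method applied to (3). They do not compare it with multigrid or other solvers for the reduced matrix $\tilde A$. The upper bounds rely on the structure (8), and are not claimed for every skew-Hermitian Jacobi matrix. The lower bounds assume a single relaxation factor, so they do not cover the local factors of Theorem 3.3.

Finally, a Krylov method may exploit a spectrum that fills only part of its convex hull. Theorem 3.2 excludes such a gain on large cubes for the natural ordering at $\omega_0$. We have not excluded it for other orderings and parameters.
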